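\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Minimal controllability problems on linear structural descriptor systems with few algebraic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study MCP1, the problem of making a solvable descriptor system with generic coefficients structurally R-controllable using the fewest dedicated inputs. Terasaki and Sato proved that it is NP-hard. We solve it exactly in $O((d+1)!\,n^4)$ time for systems with $n$ states and $d$ algebraic constraints. The index is arbitrary, and some equations may be forbidden to receive inputs. A second algorithm also allows nonnegative input costs and takes $O((\mu+1)^d n^3)$ time for systems of index $\mu$. Under the strong exponential time hypothesis, neither $d!$ nor, for any fixed $\mu\ge1$, $(\mu+1)^d$ can be replaced by its $(1-\varepsilon)$th power. MCP1 is thus solvable in polynomial time if $d=O(\log n/\log\log n)$, and this range is sharp under the exponential time hypothesis. With costs and unrestricted index, the problem is W[1]-hard with respect to $d$.
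\end{abstract}

\begin{IEEEkeywords}
structural controllability, descriptor system, DM decomposition, matroid, fixed-parameter algorithm
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

In a large network, one often knows which variables interact but not how strongly. Structural controllability \cite{lin} depends only on this information, and it has become a standard criterion for placing actuators \cite{ramos,ballotta}. For a linear time invariant (LTI) system
\begin{align}
\dot x(t)=Ax(t)+Bu(t) \label{eq:lti}
\end{align}
with $x(t)\in\Real^n$, there are two basic minimal controllability problems (MCPs). Both seek a matrix $B$ that gives structural controllability. MCP0 minimizes the number of columns of $B$. MCP1 minimizes the number of nonzero entries of a diagonal $B$, so that each input is dedicated to one equation. Both have polynomial time algorithms \cite{liu,pequito,olshevsky}.

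Models of circuits and constrained mechanisms also contain algebraic equations. They take the descriptor form
\begin{align}
F\dot x(t)=Ax(t)+Bu(t), \label{eq:desc}
\end{align}
where $F\in\Real^{n\times n}$. We call $d:=n-\rank F$ the number of algebraic constraints. Terasaki and Sato \cite{ts1} proved that MCP0 remains tractable for system (\ref{eq:desc}), whereas MCP1 becomes NP-hard. They raised the problem of finding classes of systems that admit an exact algorithm. In \cite{ts2}, they asked for conditions under which MCP1 with forbidden equations is solvable in polynomial time.

The NP-hardness theorem does not say how many algebraic constraints it takes to make MCP1 hard. This paper answers that question with matching upper and lower bounds. As in \cite{ts1}, the system is solvable, its nonzero coefficients are independent parameters, and controllability means R-controllability. Our contributions are the following.
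\begin{itemize}
\item We solve MCP1, with or without forbidden equations, in $O((d+1)!\,n^4)$ time (Theorem~\ref{thm:factorial}). There is no assumption on the index, on the rank of $A$, or on the number of inputs needed.
\item We solve the version with nonnegative costs in $O(n^3\prod_{i=1}^d(\mu_i+1))$ time, where $\mu_1,\dots,\mu_d$ are the sizes of the nilpotent blocks in the Weierstrass form (Theorem~\ref{thm:product}). For index $\mu$, the product is at most $(\mu+1)^d$.
\item We strengthen the hardness theorem of \cite{ts1} to tight bounds. Under the strong exponential time hypothesis, MCP1 cannot be solved in $(d!)^{1-\varepsilon}n^{O(1)}$ time. Nor can it be solved in $(\mu+1)^{(1-\varepsilon)d}n^{O(1)}$ time for any fixed index $\mu\ge1$ (Theorem~\ref{thm:seth}). Under the exponential time hypothesis, polynomial solvability ends when $d$ exceeds order $\log n/\log\log n$, or order $\log n$ for a fixed index (Corollary~\ref{cor:threshold}).
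\item We show that the version with costs is W[1]-hard with respect to $d$ when the index is unrestricted (Theorem~\ref{thm:w1}). Thus, the first result does not extend to costs unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{itemize}

Section~\ref{sec:prev} reviews terminology and earlier work, and Section~\ref{sec:prb} states the problems. Section~\ref{sec:analysis} contains the algorithms and the lower bounds. Section~\ref{sec:conclusion} closes with open questions, and a counting lemma is proved in the Appendix.

\section{Previous results of the MCPs}\label{sec:prev}
We first fix terminology and then describe the work closest to ours.

\subsection{Basic concepts of graphs, matroids, and complexity}
In a directed graph, every node is regarded as reachable from itself. We abbreviate strongly connected component to SCC. A root SCC is one that no arc enters from outside. The maximum size of a matching in a bipartite graph $G$ is written $\nu(G)$.

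For matroids, we follow \cite{schrijver}. If $\rho$ is the rank function, the closure of a set $X$ is $\cl(X):=\{e\mid\rho(X\cup\{e\})=\rho(X)\}$, and its nullity is $\eta(X):=|X|-\rho(X)$. Adding an element $e\notin X$ raises the nullity by one if $e\in\cl(X)$ and leaves it unchanged otherwise. In particular, $\eta$ is monotone. We use three standard constructions.
\begin{itemize}
\item The subsets of one side of a bipartite graph that can be covered by a matching are the independent sets of a matroid, called a transversal matroid.
\item The spanning sets of the dual of a matroid are the complements of the independent sets of that matroid.
\item If $f$ maps the ground set of a matroid to a finite set $\Omega$, then the images of the independent sets are the independent sets of a matroid on $\Omega$. This is a theorem of Nash-Williams; see \cite[Ch.~42]{schrijver}.
\end{itemize}

Let $r$ denote the number of variables in a $k$-SAT instance. The exponential time hypothesis (ETH) asserts that, for some $\varepsilon>0$, 3-SAT has no $O(2^{\varepsilon r})$ time algorithm. The strong exponential time hypothesis (SETH) asserts that, for every $\varepsilon>0$, there is a $k$ such that $k$-SAT has no $O(2^{(1-\varepsilon)r})$ time algorithm \cite{ip}. A problem that is W[1]-hard with respect to a parameter $d$ has no $f(d)n^{O(1)}$ time algorithm with computable $f$ unless $\mathrm{FPT}=\mathrm{W}[1]$. The clique problem is W[1]-hard with respect to the clique size \cite{book}.

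\subsection{Results for system (\ref{eq:lti})}
A feasible solution to MCP1 for system (\ref{eq:lti}) must satisfy a matching condition and meet every root SCC of the state graph. Since the root SCCs are disjoint, one matching problem handles both requirements \cite{pequito}. Olshevsky \cite{olshevsky} gave a faster algorithm that allows forbidden nodes. Pequito, Kar, and Aguiar \cite{pequitocost} treated input costs. Our subroutine in Lemma~\ref{lem:matching} is a form of their matching method.

\subsection{Results for system (\ref{eq:desc})}
Murota \cite{murota} characterized structural controllability by the Dulmage--Mendelsohn (DM) decomposition. Clark \emph{et al.} \cite{clark} selected inputs by matroid intersection, allowing fixed as well as free coefficients. Their matroids encode a sufficient condition for controllability, which requires an input in every root component of an auxiliary graph.

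Terasaki and Sato \cite{ts1} characterized the feasible solutions to MCP1 and reduced the set cover problem to it. Their later paper \cite{ts2} treats forbidden equations for MCP0 and leaves MCP1 open. We are not aware of an earlier exact algorithm for MCP1 whose running time is polynomial apart from a function of $d$.

\section{Problem Settings}\label{sec:prb}
This section defines the two versions of MCP1 and the quantities that govern their complexity.

The matrices $F$, $A$, and $B$ are generic. That is, their nonzero entries, taken together, are algebraically independent. An algorithm receives only the nonzero patterns of $F$ and $A$. We assume solvability:
\begin{align}
\det(A-sF)\not\equiv0. \label{eq:solv}
\end{align}
System (\ref{eq:desc}) is \emph{structurally controllable} if
\begin{align*}
\rank[A-zF\mid B]=n\quad\text{for all }z\in\Comp.
\end{align*}
This is the rank criterion for R-controllability \cite{dai}, which is also the notion used in \cite{ts1,ts2}.

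Let $V:=\{1,\dots,n\}$ index the equations. Following \cite{ts1}, we call $S\subseteq V$ an \emph{input configuration} if the generic diagonal matrix $B$ with support $S$ makes system (\ref{eq:desc}) structurally controllable. Let $L\subseteq V$ be the set of equations that may receive an input; the others are forbidden. Given rational costs $c(v)\ge0$ for $v\in L$, \emph{weighted MCP1} is
\begin{align}
\begin{cases}
\underset{S\subseteq L}{\text{minimize}} & c(S):=\sum_{v\in S}c(v)\\
\text{subject to} & S\text{ is an input configuration.}
\end{cases}\label{prb:main}
\end{align}
We call the case $c\equiv1$ \emph{MCP1}. The problem of \cite{ts1} is MCP1 with $L=V$. Running times count arithmetic operations.

By (\ref{eq:solv}), there are nonsingular constant matrices $P$ and $Q$ that give the Weierstrass form \cite{dai}
\begin{align}
P(A-sF)Q=\diag(A_1-sI,\ I-sN), \label{eq:weier}
\end{align}
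where $N$ is nilpotent. Since $\dim\ker N=\dim\ker F=d$, the matrix $N$ has exactly $d$ Jordan blocks. Let $\mu_1\ge\dots\ge\mu_d$ be their sizes. The \emph{index} is $\mu:=\mu_1$, with $\mu:=0$ if $d=0$. We define
\begin{align*}
\Pi:=\prod_{i=1}^d(\mu_i+1)\le(\mu+1)^d .
\end{align*}

\begin{remark}
The form (\ref{eq:weier}) is used only in the analysis. Both algorithms are deterministic and work on graphs.
\end{remark}

\section{Analysis of MCP1}\label{sec:analysis}
We begin with the graph representation and two lemmas that prepare the algorithms.

Let $G_A$ be the bipartite graph that joins row $i$ to column $j$ when $A_{ij}\ne0$. A set of rows is \emph{matchable} if a matching of $G_A$ covers it. By (\ref{eq:solv}), one perfect matching computation lets us renumber the states so that every diagonal entry of $A-sF$ is nonzero. Let $D$ be the directed graph on $V$ that has an arc $j\to i$ whenever $i\ne j$ and $(A-sF)_{ij}\not\equiv0$. Reachability refers to $D$ from now on.

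The SCCs of $D$ correspond to the DM components of $A-sF$. An SCC $C$ is an \emph{s-component} if the submatrix $F[C,C]$ is nonzero. In this notation, Murota's criterion \cite{murota} reads as follows; see \cite[Prop.~2 and Thm.~2]{ts1} and \cite[Cor.~1]{ts2}.

\begin{proposition}\label{prop:sc}
Under (\ref{eq:solv}), a set $S\subseteq V$ is an input configuration if and only if
\begin{enumerate}
\item $V\setminus S$ is matchable, and
\item every s-component is reachable from $S$.
\end{enumerate}
\end{proposition}

Both conditions are preserved when $S$ grows. Hence, problem (\ref{prb:main}) is feasible exactly when $L$ is an input configuration. This can be tested in $O(n^3)$ time, and we assume it below.

An s-component is \emph{maximal} if it is not reachable from any other s-component. Let $\cK$ be the family of maximal s-components. Let $Z$ be the set of nodes that are not reachable from any s-component. Then $Z$ is a union of SCCs, it contains no s-component, and no arc enters it from outside.

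\begin{lemma}\label{lem:paths}
\begin{enumerate}
\item[(a)] Condition 2) of Proposition~\ref{prop:sc} holds if and only if every $C\in\cK$ meets $S$ or is reachable from $S\cap Z$.
\item[(b)] A partition of $Z$ into at most $d$ directed paths exists and can be found in $O(n^3)$ time.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Every s-component is reachable from a maximal one, so condition 2) need only be checked for $\cK$. Suppose that $v\notin C$ reaches $C\in\cK$. Then $v$ is not reachable from $C$, because $C$ is an SCC. It is not reachable from another s-component, because $C$ is maximal. Thus, $v\in Z$.

(b) Since no arc enters $Z$, we have $F[Z,V\setminus Z]=0$. Deleting $n-|Z|$ rows lowers the rank by at most $n-|Z|$. Therefore,
\begin{align*}
\rank F[Z,Z]=\rank F[Z,V]\ge|Z|-d.
\end{align*}
A maximum matching thus gives at least $|Z|-d$ nonzero entries of $F[Z,Z]$ in distinct rows and columns. Each such entry $F_{ij}$ gives an arc $j\to i$ between different SCCs, because $Z$ contains no s-component. These arcs form no cycle, and at most one of them enters and at most one leaves each node. They partition $Z$ into paths, possibly with a single node. The number of paths is $|Z|$ minus the number of arcs, which is at most $d$.
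\end{IEEEproof}

Let $\cT$ be a family of pairwise disjoint subsets of $V$, each of which meets $L$. Our subproblem is
\begin{align*}
\mathrm{P}(\cT):\ 
\begin{cases}
\underset{S\subseteq L}{\text{minimize}} & c(S)\\
\text{subject to} & V\setminus S\text{ is matchable},\\
& S\cap T\neq\emptyset\text{ for all }T\in\cT.
\end{cases}
\end{align*}
The set $S=L$ is feasible for it.

\begin{lemma}\label{lem:matching}
Problem $\mathrm{P}(\cT)$ can be solved in $O(n^3)$ time.
\end{lemma}
\begin{IEEEproof}
Put $c_T:=\min_{v\in T\cap L}c(v)$ and $c_0:=\sum_{T\in\cT}c_T$. Give the edges of $G_A$ weight zero. For each $v\in L$, add a column $u_v$ joined to row $v$ with weight $c(v)$. For each $T\in\cT$, add a column $u_T$ joined to every $v\in T\cap L$ with weight $c(v)-c_T$.

Let $S$ be feasible. Match one node of each $S\cap T$ to $u_T$, every other $v\in S$ to $u_v$, and $V\setminus S$ within $G_A$. This matching covers $V$ and has weight $c(S)-c_0$.

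Conversely, take a matching of weight $\omega$ that covers $V$. Let $S$ consist of the rows matched to new columns, together with a cheapest node of $T\cap L$ for each unmatched $u_T$. Then $S$ is feasible and $c(S)\le\omega+c_0$.

Hence, a minimum weight matching covering $V$ yields an optimal $S$. The graph has $O(n)$ nodes, so the Hungarian method finds such a matching in $O(n^3)$ time \cite{schrijver}.
\end{IEEEproof}

As a running example, consider the following system. Here and below, each $*$ stands for a separate nonzero parameter.
\begin{align}
\begin{aligned}
0&=*x_1, & *\dot x_5&=*x_1+*x_3,\\
*\dot x_1&=*x_2, & *\dot x_6&=*x_2+*x_4,\\
0&=*x_3, & *\dot x_7&=*x_2+*x_7,\\
*\dot x_3&=*x_4,\quad & *\dot x_8&=*x_3+*x_8.
\end{aligned}\label{eq:example}
\end{align}
The equations on the left are numbered 1--4 and those on the right 5--8. We have $d=2$ and $\cK=\{\{5\},\{6\},\{7\},\{8\}\}$. The set $Z$ consists of the paths $1\to2$ and $3\to4$. Condition 1) says that $S$ meets both $\{1,3,5\}$ and $\{2,4,6\}$. For $L=V$, the unique minimum input configuration is $\{2,3\}$. It misses the root SCC $\{1\}$, although node 1 reaches everything that node 2 does. Thus, an algorithm must decide where along each path to place an input.

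\subsection{Analysis of MCP1 with unit costs}
Let $c\equiv1$ in this subsection. Trying all positions on the $d$ paths would take $n^{O(d)}$ subproblems. We show that it suffices to try all orders of all subsets of the paths.

We first express the optimal value of $\mathrm{P}(\cT)$ as a nullity. Take the dual of the transversal matroid of matchable sets, and let $\cM$ be its restriction to $L$. Since $V\setminus L$ is matchable, $\cM$ has rank $\delta:=n-\nu(G_A)$. A set $S\subseteq L$ spans $\cM$ exactly when $V\setminus S$ is matchable.

Identify each node $z$ with the set $\{z\}$, and put
\begin{align*}
\Omega:=(Z\cap L)\cup\cK .
\end{align*}
This is a family of pairwise disjoint subsets of $V$. Call $\cT\subseteq\Omega$ independent if one node can be chosen from each $T\cap L$, $T\in\cT$, so that the chosen nodes are independent in $\cM$. This defines a matroid on $\Omega$. Indeed, it is the image of $\cM$, restricted to the nodes lying in members of $\Omega$, under the map that sends a node to its member. From now on, $\rho$, $\cl$, and $\eta$ refer to this matroid.

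\begin{lemma}\label{lem:nullity}
If every member of $\cT\subseteq\Omega$ meets $L$, the optimal value of $\mathrm{P}(\cT)$ is $\delta+\eta(\cT)$. Moreover, $\rho$ can be evaluated on any subset of $\Omega$ in $O(n^3)$ time.
\end{lemma}
\begin{IEEEproof}
Choose independent representatives of $\rho(\cT)$ members, and extend them to a base of $\cM$. Add one allowed node from each remaining member. The result is feasible and has at most $\delta+\eta(\cT)$ nodes.

Conversely, let $S$ be feasible. Choose $S'\subseteq S$ consisting of one node from each member of $\cT$. The rank of $S'$ in $\cM$ is at most $\rho(\cT)$. Since $S$ spans $\cM$, we obtain $\delta\le\rho(\cT)+|S|-|\cT|$, as required.

Members that miss $L$ are loops and do not affect $\rho$. After deleting them, Lemma~\ref{lem:matching} and the formula just proved give the rank.
\end{IEEEproof}

Delete the forbidden nodes from the node sequences of the paths in Lemma~\ref{lem:paths}, and discard empty sequences. This partitions $Z\cap L$ into $d'\le d$ \emph{chains}
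\begin{align*}
z_{i,1},\dots,z_{i,n_i}\qquad(i=1,\dots,d'),
\end{align*}
in which each node reaches all later nodes.

A \emph{position vector} is an integer vector $p$ with $1\le p_i\le n_i+1$. The value $n_i+1$ means that no node of chain $i$ is selected. Define
\begin{align*}
Y(p)&:=\{z_{i,p_i}\mid p_i\le n_i\},\\
\cU(p)&:=\{C\in\cK\mid C\text{ is not reachable from }Y(p)\},\\
\cT(p)&:=Y(p)\cup\cU(p).
\end{align*}
We call $p$ \emph{admissible} if every member of $\cU(p)$ meets $L$. With vectors compared entrywise, we have
\begin{align}
p\le p'\ \Longrightarrow\ \cU(p)\subseteq\cU(p'). \label{eq:mono}
\end{align}
In particular, every position vector below an admissible one is admissible.

By Lemma~\ref{lem:paths}(a), every feasible solution to $\mathrm{P}(\cT(p))$ is an input configuration. Conversely, let $S\subseteq L$ be an input configuration. Let $p_i$ be the first position of chain $i$ that belongs to $S$, or $n_i+1$ if there is none. Then $Y(p)\subseteq S$, and $Y(p)$ reaches everything that $S\cap Z$ reaches. Thus, $S$ meets every member of $\cU(p)$. It follows that $p$ is admissible and $S$ is feasible for $\mathrm{P}(\cT(p))$. By Lemma~\ref{lem:nullity}, the optimal value of MCP1 is therefore
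\begin{align}
\delta+\min\{\eta(\cT(p))\mid p\text{ is admissible}\}. \label{eq:opt}
\end{align}

Now fix a sequence $(i_1,\dots,i_l)$ of distinct chain indices, where $0\le l\le d'$. For $0\le j\le l$, let $\cR_j(p)$ be obtained from $\cT(p)$ by deleting the selected nodes of chains $i_{j+1},\dots,i_l$. Then
\begin{align*}
\cU(p)\subseteq\cR_0(p)\subseteq\dots\subseteq\cR_l(p)=\cT(p).
\end{align*}

The next lemma says that, at a suitable optimum, the listed chains take turns selecting their first node that is not already spanned. Its proof adapts an idea from house allocation: every Pareto optimal allocation arises from a serial dictatorship \cite{as}, as one sees by exchanging along trading cycles \cite{ss}.

\begin{lemma}\label{lem:order}
There are a minimizer $p^*$ in (\ref{eq:opt}) and a sequence $(i_1,\dots,i_l)$ with the following properties.
\begin{enumerate}
\item[(a)] If $i$ is not in the sequence, then $p^*_i=1$.
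\item[(b)] If $i=i_j$ and $1\le a<p^*_i$, then $z_{i,a}\in\cl(\cR_{j-1}(p^*))$.
\item[(c)] If $i=i_j$ and $p^*_i\le n_i$, then $z_{i,p^*_i}\notin\cl(\cR_{j-1}(p^*))$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Choose a minimizer $p^*$ with the smallest sum of entries, and put $\cT^*:=\cT(p^*)$. By (\ref{eq:mono}), every position vector $p\le p^*$ with $p\ne p^*$ satisfies
\begin{align}
\eta(Y(p)\cup\cU(p^*))\ge\eta(\cT(p))>\eta(\cT^*). \label{eq:strict}
\end{align}
Call $z_{i,a}$ \emph{skipped} if $a<p^*_i$. Skipped nodes do not belong to $\cT^*$. Put $I:=\{i\mid1<p^*_i\le n_i\}$, and write $z^*_i:=z_{i,p^*_i}$ for $i\in I$.

\emph{Step 1: $z^*_i\notin\cl(\cT^*\setminus\{z^*_i\})$ for every $i\in I$.}
Otherwise, deleting $z^*_i$ lowers the nullity by one. Adding $z_{i,1}$ then raises it by at most one, contrary to (\ref{eq:strict}).

\emph{Step 2: every skipped node lies in $\cl(\cT^*)$.}
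Otherwise, such a node can be added without raising the nullity. Deleting the previously selected node of its chain, if there is one, again contradicts (\ref{eq:strict}).

\emph{Step 3: every nonempty $I'\subseteq I$ contains an index $i$ such that all skipped nodes of chain $i$ lie in $\cl(\cT^*\setminus\{z^*_h\mid h\in I'\})$.}
Suppose not. For each $i\in I'$, choose a skipped node $e_i$ of chain $i$ outside this closure. Let $\mathcal B$ be a maximal independent subset of $\cT^*$. By Step 2, $\mathcal B\cup\{e_i\}$ contains a unique circuit $\mathcal C_i$, and $e_i\in\mathcal C_i$.

Form a directed graph on $I'$ with an arc $i\to h$ whenever $z^*_h\in\mathcal C_i$. By the choice of $e_i$, every node has an outgoing arc. Let $\Gamma$ be the node set of a shortest directed cycle, where a loop counts as a cycle. The successor $i^+$ of $i$ on this cycle is the only out-neighbor of $i$ in $\Gamma$, since any other would give a shorter cycle.

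Obtain $\cT'$ from $\cT^*$ by replacing $z^*_i$ with $e_i$ for all $i\in\Gamma$. For each $i\in\Gamma$, we have $\mathcal C_i\setminus\{z^*_{i^+}\}\subseteq\cT'$, and hence $z^*_{i^+}\in\cl(\cT')$. As $i^+$ ranges over all of $\Gamma$, we get $\cT^*\subseteq\cl(\cT')$. Since $|\cT'|=|\cT^*|$, it follows that $\eta(\cT')\le\eta(\cT^*)$. This contradicts (\ref{eq:strict}) and proves Step 3.

For $j=1,\dots,|I|$, choose $i_j$ by applying Step 3 to $I'=I\setminus\{i_1,\dots,i_{j-1}\}$. Then append all indices with $p^*_i=n_i+1$ in any order. Property (a) holds by construction. For $j\le|I|$, we have $\cR_{j-1}(p^*)=\cT^*\setminus\{z^*_h\mid h\in I'\}$, so (b) and (c) follow from Steps 3 and 1. For $j>|I|$, we have $\cR_{j-1}(p^*)=\cT^*$. In that case, (b) follows from Step 2 and (c) is vacuous.
\end{IEEEproof}

Even when the sequence is known, Lemma~\ref{lem:order} does not give a one-pass greedy rule. The closures involve $\cU(p^*)$, which depends on the unknown optimum. Algorithm~\ref{alg:main} resolves this by starting from the smallest possible family $\cU(p)$. It tests all listed chains again after every move.

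\begin{algorithm}[t]
\caption{MCP1 with unit costs}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute $\cK$, $Z$, and the chains.
\FOR{each sequence $(i_1,\dots,i_l)$ of distinct chain indices, including the empty sequence}
\STATE $p:=(1,\dots,1)$.
\WHILE{some $i=i_j$ satisfies $p_i\le n_i$ and $z_{i,p_i}\in\cl(\cR_{j-1}(p))$}
\STATE Increase $p_i$ by one for one such $i$.
\ENDWHILE
\STATE If $p$ is admissible, solve $\mathrm{P}(\cT(p))$.
\ENDFOR
\STATE Return a smallest solution found.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[factorial algorithm]\label{thm:factorial}
Let $F$ and $A$ be generic and satisfy (\ref{eq:solv}), and let $d=n-\rank F$. For any set of forbidden equations, MCP1 can be solved, or shown to be infeasible, in $O((d+1)!\,n^4)$ time.
\end{theorem}
\begin{IEEEproof}
After testing feasibility, run Algorithm~\ref{alg:main}. Every set found in line 7 is an input configuration contained in $L$. We show that the run for the sequence of Lemma~\ref{lem:order} finds a minimum one.

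We claim that $p\le p^*$ throughout this run. This holds initially. Suppose that it holds at some stage. By (\ref{eq:mono}) and property (a), $\cR_0(p)\subseteq\cR_0(p^*)$. For $h\le j$, the current node of chain $i_h$, if it exists, is either selected or skipped by $p^*$. In the latter case, it lies in $\cl(\cR_{h-1}(p^*))$ by property (b). Hence,
\begin{align}
\cl(\cR_j(p))\subseteq\cl(\cR_j(p^*))\qquad(0\le j\le l). \label{eq:inv}
\end{align}
Now let $i=i_j$ satisfy $p_i=p^*_i$. Either $p_i=n_i+1$, or property (c) and (\ref{eq:inv}) give $z_{i,p_i}\notin\cl(\cR_{j-1}(p))$. In both cases, the algorithm cannot increase $p_i$. This proves the claim.

The final vector $p$ is therefore admissible. When the loop stops, each node added in passing from $\cR_{j-1}(p)$ to $\cR_j(p)$ lies outside $\cl(\cR_{j-1}(p))$. Thus,
\begin{align*}
\eta(\cT(p))=\eta(\cR_0(p))\le\eta(\cR_0(p^*))\le\eta(\cT(p^*)).
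\end{align*}
By (\ref{eq:opt}) and Lemma~\ref{lem:nullity}, line 7 finds an optimal solution.

There are $\sum_{l=0}^{d'}d'!/(d'-l)!\le3\,d!$ sequences. Each run increases an entry of $p$ at most $\sum_i n_i\le n$ times. One test of the loop condition requires $\cU(p)$ and the at most $d+1$ ranks $\rho(\cR_j(p))$. By Lemma~\ref{lem:nullity}, it takes $O((d+1)n^3)$ time. Multiplying these bounds gives the stated running time.
\end{IEEEproof}

We return to example (\ref{eq:example}) with $L=V$. The matroid has parallel classes $\{1,3,5\}$ and $\{2,4,6\}$, and nodes 7 and 8 are loops. Each run starts from $Y(p)=\{1,3\}$. If both chains are listed and $1\to2$ comes first, node 3 is replaced by node 4. Then $\{8\}$ enters $\cU(p)$, and the run yields $\{1,4,8\}$. In the opposite order, node 1 is replaced by node 2. Now $\cU(p)$ stays empty, and the run yields the optimum $\{2,3\}$.

\subsection{Analysis of weighted MCP1}
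For general costs, we enumerate the possible parts of $Z$ that the inputs reach. Call $J\subseteq Z$ \emph{closed} if every node of $Z$ reachable from $J$ belongs to $J$. The following bound is proved in the Appendix.

\begin{lemma}\label{lem:count}
The number of closed subsets of $Z$ is at most $\Pi$.
\end{lemma}

\begin{theorem}[algorithm for general costs]\label{thm:product}
Let $F$ and $A$ be generic and satisfy (\ref{eq:solv}). For any nonnegative costs and any set of forbidden equations, weighted MCP1 can be solved, or shown to be infeasible, in $O(\Pi\,n^3)$ time. In particular, $O((\mu+1)^d n^3)$ time suffices.
\end{theorem}
\begin{IEEEproof}
For a closed set $J$, let $\cT_J$ consist of the root SCCs of the subgraph induced by $J$ and the members of $\cK$ that are not reachable from $J$. These sets are pairwise disjoint. We solve $\mathrm{P}(\cT_J)$ for every $J$ for which they all meet $L$, and we return a cheapest solution.

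A feasible solution to $\mathrm{P}(\cT_J)$ reaches all of $J$. Hence, it reaches every member of $\cK$ and is an input configuration.

Conversely, let $S\subseteq L$ be an input configuration. Let $J$ be the set of nodes of $Z$ reachable from $S\cap Z$, which is closed. Since no arc enters $Z$, a path from $S\cap Z$ to a node of $J$ stays in $J$. Therefore, $S$ meets every root SCC of $J$. By Lemma~\ref{lem:paths}(a), it also meets the other members of $\cT_J$. Thus, $S$ is feasible for $\mathrm{P}(\cT_J)$, and the algorithm is correct.

To list the closed sets, process the SCCs in $Z$ in topological order. Include an SCC if it receives an arc from one already included. Otherwise, branch on whether to include it. The leaves of this search are exactly the closed sets, each occurring once, and the work is $O(n^2)$ per leaf. Lemmas~\ref{lem:matching} and \ref{lem:count} give the running time.
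\end{IEEEproof}

For example, a system of index one requires at most $2^d$ weighted matching problems, and a system with nonsingular $F$ requires one. System (\ref{eq:example}) has $\mu_1=\mu_2=2$ and exactly $\Pi=9$ closed sets.

\subsection{Intractability of MCP1 with many algebraic constraints}
We now show that the factors $d!$ and $(\mu+1)^d$ are essentially unavoidable. All our reductions use one family of systems.

Fix $d,\mu\ge1$. A \emph{pattern} is a vector $a=(a_i)_{i\in I(a)}$, where $I(a)\subseteq\{1,\dots,d\}$ and $a_i\in\{0,\dots,\mu\}$. Given a set of patterns, introduce states $x_{i,\ell}$ for $1\le i\le d$ and $1\le\ell\le\mu$, and one state $w_a$ for each pattern. The equations are
\begin{align}
0&=*x_{i,\mu},\qquad *\dot x_{i,\ell+1}=*x_{i,\ell}\quad(\ell<\mu), \label{eq:x}\\
*\dot w_a&=*w_a+\sum_{i\in I(a),\ a_i<\mu}*x_{i,a_i+1}. \label{eq:w}
\end{align}
We may also add states $y$, each with an equation of the form
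\begin{align}
*\dot y=\sum_{i\in I'}*x_{i,\ell} \label{eq:y}
\end{align}
for some $I'\subseteq\{1,\dots,d\}$ and some $\ell$. Each equation in (\ref{eq:x}) is named after the state on its right side. Equations (\ref{eq:w}) and (\ref{eq:y}) are named $w_a$ and $y$.

The graph $D$ consists of the paths $x_{i,\mu}\to\dots\to x_{i,1}$ and arcs from these paths to the nodes $w_a$ and $y$. The latter nodes are the s-components, and they have no outgoing arcs. In a suitable order, $A-sF$ is triangular with nonzero diagonal, so (\ref{eq:solv}) holds. The matrix $F$ has at most one nonzero entry in each row and column, and it has exactly $d$ zero rows.

All nilpotent blocks of this system have size $\mu$. To see this, note first that $\sum_i\mu_i=n-\deg\det(A-sF)=d\mu$. The inverse of the $x$-block of $A-sF$ is a polynomial of degree $\mu-1$. The inverse of the remaining diagonal block is $O(1/|s|)$ as $s\to\infty$, and the block coupling the two is constant. Hence, $(A-sF)^{-1}=O(|s|^{\mu-1})$. By (\ref{eq:weier}), this gives $\mu_1\le\mu$, and so $\mu_1=\dots=\mu_d=\mu$.

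For a set $S$ of equations, let the \emph{level} $\lambda_i$ be the largest $\ell$ with $x_{i,\ell}\in S$, or zero if there is none. If $w_a\notin S$, then $w_a$ is reachable from $S$ if and only if
\begin{align}
\lambda_i>a_i\quad\text{for some }i\in I(a). \label{eq:escape}
\end{align}

Condition (\ref{eq:escape}) favors high levels. We use equations (\ref{eq:y}) to limit how many paths can take each level. The device of splitting a formula into a constant number of variable groups comes from \cite{pw}. Encoding a group by a vector over a larger alphabet, or by a set of fixed size, follows \cite{lms,cnf}.

\begin{theorem}[tight lower bounds]\label{thm:seth}
Assume SETH, and let $0<\varepsilon<1$.
\begin{enumerate}
\item[(a)] MCP1 cannot be solved in $(d!)^{1-\varepsilon}n^{O(1)}$ time.
\item[(b)] For each fixed $\mu\ge1$, MCP1 for systems of index $\mu$ cannot be solved in $(\mu+1)^{(1-\varepsilon)d}n^{O(1)}$ time.
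\end{enumerate}
Both statements hold even if $L=V$ and $F$ has at most one nonzero entry in each row and column.
\end{theorem}
\begin{IEEEproof}
Fix positive integers $k$ and $b$. Let $\varphi$ be a $k$-SAT instance with $r$ variables. After removing repetitions, it has $O(r^k)$ clauses. Split its variables into $b$ groups of size at most $\lceil r/b\rceil$.

\emph{Construction.}
For positive integers $\mu$ and $\tau$, put $g:=(\mu+1)\tau$ and $d:=bg$. Split $\{1,\dots,d\}$ into blocks $I_1,\dots,I_b$ of size $g$. A vector on a block is \emph{balanced} if each of $0,\dots,\mu$ occurs in it exactly $\tau$ times. There are $\gamma:=g!/(\tau!)^{\mu+1}$ such vectors. We will choose the parameters so that
\begin{align}
\gamma\ge2^{\lceil r/b\rceil}. \label{eq:gamma}
\end{align}
By listing the balanced vectors on $I_h$, fix a map from them onto the truth assignments of group $h$.

For each clause, consider the at most $k$ groups that contain its variables. Every choice of balanced vectors on the corresponding blocks assigns values to those variables. Whenever the choice falsifies the clause, include it as a pattern. Take equations (\ref{eq:x}) and (\ref{eq:w}) for these patterns. For each $h$ and each $\ell\in\{1,\dots,\mu\}$, add $\tau$ states $y$ with equations (\ref{eq:y}), where $I'=I_h$.

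Let $E_{h,\ell}$ consist of these $\tau$ equations and the $g$ equations $x_{i,\ell}$ with $i\in I_h$. The sets $E_{h,\ell}$ are pairwise disjoint. We claim that $\varphi$ is satisfiable if and only if there is an input configuration of size at most $b\mu\tau$.

($\Rightarrow$) Choose a vector $\lambda$ that is balanced on every block and encodes a satisfying assignment. Put $S:=\{x_{i,\lambda_i}\mid\lambda_i\ge1\}$, so that $|S|=b\mu\tau$. Match every row $w_a$ and every row $x_{i,\ell}\notin S$ to its own column. For each $(h,\ell)$, exactly $\tau$ columns $x_{i,\ell}$ with $i\in I_h$ remain free. Match the $\tau$ rows $y$ of $E_{h,\ell}$ to them. Thus, $V\setminus S$ is matchable.

Every node $y$ receives an arc from $S$. For a pattern $a$, the restriction of $\lambda$ to $I(a)$ differs from $a$, because it falsifies no clause. The two vectors have the same sum, so (\ref{eq:escape}) holds. By Proposition~\ref{prop:sc}, $S$ is an input configuration.

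($\Leftarrow$) Let $S$ be an input configuration with $|S|\le b\mu\tau$. The $g+\tau$ rows of $E_{h,\ell}$ have only $g$ neighbors in $G_A$, so $S$ contains at least $\tau$ of them. It follows that $S$ contains exactly $\tau$ rows of each $E_{h,\ell}$ and no row $w_a$.

Let $\lambda$ be the level vector of $S$. In each block, every positive level occurs at most $\tau$ times. By raising some zero entries, we therefore obtain $\lambda'\ge\lambda$ that is balanced on every block. Condition (\ref{eq:escape}) holds for $\lambda$ and every pattern, and hence also for $\lambda'$. Thus, no restriction of $\lambda'$ is an included pattern. The assignment encoded by $\lambda'$ satisfies $\varphi$, which proves the claim.

\emph{Parameters for (a).}
Take $\tau=1$ and $\mu=g-1$, where $g\ge2$ is the least integer with $g!\ge2^{\lceil r/b\rceil}$. Then $g=O(r/\log r)$ and $\gamma=g!=2^{r/b+o(r)}$. The multinomial theorem gives
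\begin{align*}
d!\le b^d(g!)^b=2^{r+o(r)}.
\end{align*}

\emph{Parameters for (b).}
Here $\mu$ is fixed. The number $\gamma$ is the largest of at most $(g+1)^{\mu+1}$ multinomial coefficients whose sum is $(\mu+1)^g$. Choose the least $\tau$ such that
\begin{align*}
(\mu+1)^g/(g+1)^{\mu+1}\ge2^{\lceil r/b\rceil}.
\end{align*}
Then (\ref{eq:gamma}) holds. By minimality, $g=O(r)$ and $\gamma\le(\mu+1)^g\le2^{r/b}r^{O(1)}$. Hence, $(\mu+1)^d\le2^{r+o(r)}$.

\emph{Running time.}
In both cases,
\begin{align}
n=d\mu+b\mu\tau+O(r^k\gamma^k)\le2^{kr/b+o(r)}, \label{eq:size}
\end{align}
and the instance can be written down in $2^{2kr/b+o(r)}$ time. Suppose that an algorithm as in (a) or (b) exists, with polynomial factor $n^\alpha$ and $\alpha\ge2$. Given $k$, choose $b\ge3\alpha k/\varepsilon$. We can then decide $\varphi$ in time
\begin{align*}
2^{(1-\varepsilon)r+\alpha kr/b+o(r)}=O(2^{(1-\varepsilon/2)r}).
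\end{align*}
Since this holds for every $k$, it contradicts SETH.
\end{IEEEproof}

\begin{remark}
For $\mu=1$, a lower bound with base 2 also follows by combining the reduction of \cite{ts1} with the lower bound for hitting set in \cite{cnf}. That reduction produces systems of index one with nonsingular $A$. By Theorem~\ref{thm:product}, it cannot give a larger base. The larger bases and the factorial bound come from the interaction between the two conditions of Proposition~\ref{prop:sc}.
\end{remark}

The same construction locates the boundary of polynomial solvability.

\begin{corollary}\label{cor:threshold}
Let $\theta(n):=\log n/\log\log n$, and consider MCP1 for solvable generic systems with $d\le f(n)$.
\begin{enumerate}
\item[(a)] If $f=O(\theta)$, the problem is solvable in polynomial time, even with forbidden equations.
\item[(b)] If $f(n)/\theta(n)\to\infty$ and ETH holds, it is not solvable in polynomial time, even with $L=V$.
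\end{enumerate}
For systems of any fixed index $\mu\ge1$, both statements hold with $\theta(n):=\log n$.
\end{corollary}
\begin{IEEEproof}
Part (a) follows from Theorem~\ref{thm:factorial}, or from Theorem~\ref{thm:product} for a fixed index.

For (b), apply the corresponding construction of Theorem~\ref{thm:seth} with $k=3$ and any fixed $b$. Add isolated equations $*\dot v=*v$ until $n=2^{\lceil4r/b\rceil}$. By (\ref{eq:size}), this is possible for large $r$. Each added equation raises the optimal value by exactly one and changes neither $d$ nor the index.

We have $d=O(r/\log r)$ in the general case and $d=O(r)$ for a fixed index. In either case, $d=O(\theta(n))$, so $d\le f(n)$ for large $r$. An $O(n^\alpha)$ algorithm with $\alpha\ge2$ would then solve 3-SAT in $2^{4\alpha r/b+o(r)}$ time. Since $b$ is arbitrary, this contradicts ETH.
\end{IEEEproof}

Finally, we show why Theorem~\ref{thm:factorial} is stated for unit costs.

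\begin{theorem}[intractability with costs]\label{thm:w1}
With unrestricted index, weighted MCP1 is W[1]-hard with respect to $d$. This holds even if $L=V$, $A$ is nonsingular, and the costs are positive integers at most $n$.
\end{theorem}
\begin{IEEEproof}
Let $H$ be a simple graph on $\{0,\dots,\mu\}$ with $\mu\ge1$, in which we seek a clique of size $b$. Put $d:=2b$, and take equations (\ref{eq:x}) and (\ref{eq:w}) with two kinds of patterns.
\begin{itemize}
\item For $1\le h\le b$ and $0\le u<\mu$, include $(u,\mu-1-u)$ on the coordinates $(2h-1,2h)$.
\item For $1\le h<h'\le b$ and every ordered pair $(u,v)$ of equal or nonadjacent nodes of $H$, include $(u,\mu-u,v,\mu-v)$ on the coordinates $(2h-1,2h,2h'-1,2h')$.
\end{itemize}
Set $c(x_{i,\ell}):=\ell$ and $c(w_a):=b\mu+1$. The instance has polynomial size, and all costs are at most $2b\mu\le n$. The matrix $A$ is triangular with nonzero diagonal, so condition 1) of Proposition~\ref{prop:sc} always holds.

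Suppose that $u_1,\dots,u_b$ form a clique. Put $(\lambda_{2h-1},\lambda_{2h}):=(u_h,\mu-u_h)$ and $S:=\{x_{i,\lambda_i}\mid\lambda_i\ge1\}$. Then $c(S)=b\mu$. On the coordinates of a pattern of the first kind, $\lambda$ has a larger sum than the pattern. For a pattern of the second kind, it has the same sum and differs from the pattern. Thus, (\ref{eq:escape}) always holds, and $S$ is an input configuration.

Conversely, let $S$ be an input configuration with $c(S)\le b\mu$ and level vector $\lambda$. It contains no $w_a$. The patterns of the first kind force $\lambda_{2h-1}+\lambda_{2h}\ge\mu$ for every $h$. Since $\sum_i\lambda_i\le c(S)\le b\mu$, equality holds for every $h$. The patterns of the second kind then force $\lambda_1,\lambda_3,\dots,\lambda_{2b-1}$ to be distinct and pairwise adjacent in $H$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
We have determined how the complexity of MCP1 for solvable generic descriptor systems depends on the number $d$ of algebraic constraints. Up to a polynomial factor, the problem can be solved in time $\min\{d!,\prod_i(\mu_i+1)\}$, even with forbidden equations. Under SETH, no fixed power below one of $d!$ suffices in general, and no such power of $(\mu+1)^d$ suffices for a fixed index $\mu\ge1$. Corollary~\ref{cor:threshold} supplies a condition for polynomial solvability of the kind requested in \cite{ts1,ts2}. As a bound on $d$, it is sharp under ETH.

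We have not tried to minimize the polynomial factors. For LTI systems with unit costs, the algorithm of \cite{olshevsky} remains faster. Reusing matchings between successive steps of Algorithm~\ref{alg:main} may narrow this gap.

Our results concern R-controllability with independent parameters. Physical models often contain exact constants, which are described by mixed matrices \cite{murota}. It would be useful to know for which mixed models similar bounds hold, and how the bounds change when impulse controllability is also required.

\appendix[Counting closed sets]
We derive Lemma~\ref{lem:count} from a bound on invariant coordinate subspaces. The link between partial orders and Jordan forms goes back to Gansner and Saks; see \cite{bf}. Bochkov and Petrov \cite{bp} proved a related product bound for the number of linear extensions of a partial order.

Let $W$ be a linear operator on a finite-dimensional complex space. Define $\pi(W)$ as the product of $h+1$ over its Jordan blocks with eigenvalue zero, where $h$ is the block size. The number of these blocks of size at least $h$ is $\kappa_h:=\dim(\ker W\cap\im W^{h-1})$. Therefore,
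\begin{align*}
\pi(W)=\prod_{h\ge1}(1+1/h)^{\kappa_h}.
\end{align*}
Restriction to an invariant subspace increases no $\kappa_h$, so it does not increase $\pi$. Transposition preserves $\pi$ and turns quotients into restrictions. Hence, passing to a quotient does not increase $\pi$ either. Also, $\pi$ is multiplicative over direct sums.

For $J\subseteq X$, let $\Comp^J$ denote the subspace of vectors in $\Comp^X$ supported on $J$.

\begin{lemma}\label{lem:nilpotent}
Let $X$ be finite and let $W$ be a nilpotent operator on $\Comp^X$. At most $\pi(W)$ sets $J\subseteq X$ satisfy $W\Comp^J\subseteq\Comp^J$.
\end{lemma}
\begin{IEEEproof}
Call such sets invariant. Unions and intersections of invariant sets are invariant. We use induction on $|X|$. For $X=\emptyset$, there is one invariant set and $\pi(W)=1$.

Otherwise, let $K$ be a minimal nonempty invariant set. Every invariant set contains $K$ or is disjoint from it. By nilpotency, there is a nonzero $\xi\in\Comp^K\cap\ker W$. Extend $\xi$ to a basis of $\ker W$ compatible with the nested subspaces $\ker W\cap\im W^{j}$, $j\ge0$. Taking a longest Jordan chain ending in each basis vector gives a Jordan basis. Let $E$ be the span of the chain ending in $\xi$, and put $h:=\dim E$.

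The invariant sets containing $K$ correspond to the invariant sets of the operator induced on $\Comp^X/\Comp^K\cong\Comp^{X\setminus K}$. This space is a quotient of $\Comp^X/\Comp\xi$. Factoring out $\xi$ shortens one Jordan block from $h$ to $h-1$. By induction, at most $\pi(W)h/(h+1)$ invariant sets contain $K$.

Let $J_0$ be the union of all invariant sets disjoint from $K$. It is invariant, and $\xi\notin\Comp^{J_0}$. Every nonzero invariant subspace of $E$ contains $\xi$, so $E\cap\Comp^{J_0}=\{0\}$. Restricting $W$ to $E\oplus\Comp^{J_0}$ gives
\begin{align*}
(h+1)\,\pi(W|_{\Comp^{J_0}})\le\pi(W).
\end{align*}
By induction, at most $\pi(W)/(h+1)$ invariant sets are disjoint from $K$. The two bounds add up to $\pi(W)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:count}]
Choose $\sigma$ such that $A-\sigma F$ is nonsingular, and put $\widetilde W:=(A-\sigma F)^{-1}F$. By (\ref{eq:weier}), $\widetilde W$ is similar to
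\begin{align*}
\diag\bigl((A_1-\sigma I)^{-1},\ (I-\sigma N)^{-1}N\bigr).
\end{align*}
The first block is nonsingular. Each power of the second block has the same rank as the corresponding power of $N$. Thus, $\pi(\widetilde W)=\Pi$.

Consider the matrices whose $(i,j)$ entry vanishes unless $i$ is reachable from $j$. They form an algebra containing $I$, $A$, and $F$. The inverse of a matrix is a polynomial in that matrix, so this algebra contains $\widetilde W$. Since no arc enters $Z$, the subspace $\Comp^{V\setminus Z}$ is invariant under $\widetilde W$. The operator induced on the quotient is $W:=\widetilde W[Z,Z]$. Hence, $\pi(W)\le\Pi$.

The matrix $W$ is block triangular with respect to the SCCs $C\subseteq Z$. Its diagonal blocks are $((A-\sigma F)[C,C])^{-1}F[C,C]$. They vanish because $Z$ contains no s-component, so $W$ is nilpotent. Finally, $\Comp^J$ is invariant under $W$ for every closed $J\subseteq Z$. Lemma~\ref{lem:nilpotent} now gives the bound.
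\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~19, no.~3, pp.~201--208, 1974.
\bibitem{ramos} G.~Ramos, A.~P. Aguiar, and S.~Pequito, ``Structural systems theory: An overview of the last 15 years,'' arXiv:2008.11223.
\bibitem{ballotta} L.~Ballotta \emph{et al.}, ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.
\bibitem{liu} Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Controllability of complex networks,'' \emph{Nature}, vol.~473, pp.~167--173, 2011.
\bibitem{pequito} S.~Pequito, S.~Kar, and A.~P. Aguiar, ``A framework for structural input/output and control configuration selection in large-scale systems,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~2, pp.~303--318, 2016.
\bibitem{olshevsky} A.~Olshevsky, ``Minimum input selection for structural controllability,'' in \emph{Proc. American Control Conf.}, 2015; arXiv:1407.2884.
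\bibitem{ts1} S.~Terasaki and K.~Sato, ``Minimal controllability problems on linear structural descriptor systems,'' \emph{IEEE Trans. Autom. Control}, vol.~67, pp.~2522--2528, 2022; arXiv:2011.04159.
\bibitem{ts2} S.~Terasaki and K.~Sato, ``Minimal controllability problem on linear structural descriptor systems with forbidden nodes,'' arXiv:2112.07124.
\bibitem{schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{ip} R.~Impagliazzo and R.~Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, vol.~62, no.~2, pp.~367--375, 2001.
\bibitem{book} M.~Cygan \emph{et al.}, \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{pequitocost} S.~Pequito, S.~Kar, and A.~P. Aguiar, ``Minimum cost input/output design for large-scale linear structural systems,'' \emph{Automatica}, vol.~68, pp.~384--391, 2016.
\bibitem{murota} K.~Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
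\bibitem{clark} A.~Clark, B.~Alomair, L.~Bushnell, and R.~Poovendran, ``Input selection for performance and controllability of structured linear descriptor systems,'' \emph{SIAM J. Control Optim.}, vol.~55, no.~1, pp.~457--485, 2017.
\bibitem{dai} L.~Dai, \emph{Singular Control Systems}. Springer, 1989.
\bibitem{as} A.~Abdulkadiro\u{g}lu and T.~S\"onmez, ``Random serial dictatorship and the core from random endowments in house allocation problems,'' \emph{Econometrica}, vol.~66, no.~3, pp.~689--701, 1998.
\bibitem{ss} L.~Shapley and H.~Scarf, ``On cores and indivisibility,'' \emph{J. Math. Econ.}, vol.~1, no.~1, pp.~23--37, 1974.
\bibitem{pw} M.~P\u{a}tra\c{s}cu and R.~Williams, ``On the possibility of faster SAT algorithms,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2010, pp.~1065--1075.
\bibitem{lms} D.~Lokshtanov, D.~Marx, and S.~Saurabh, ``Known algorithms on graphs of bounded treewidth are probably optimal,'' \emph{ACM Trans. Algorithms}, vol.~14, no.~2, 2018.
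\bibitem{cnf} M.~Cygan \emph{et al.}, ``On problems as hard as CNF-SAT,'' \emph{ACM Trans. Algorithms}, vol.~12, no.~3, 2016.
\bibitem{bf} T.~Britz and S.~Fomin, ``Finite posets and Ferrers shapes,'' \emph{Adv. Math.}, vol.~158, pp.~86--127, 2001.
\bibitem{bp} I.~A. Bochkov and F.~V. Petrov, ``The bounds for the number of linear extensions via chain and antichain coverings,'' arXiv:2001.03670.
\end{thebibliography}

\end{document}
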